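\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,theorem,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\begin{document}

\title{The Capacity of Private Information Retrieval\\ with Unknown Prefetching of Whole Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user wants one of $K$ independent messages of equal length, replicated at $N\geq 2$ non-colluding databases. The user has cached $M$ whole messages, chosen uniformly at random and unknown to the databases, and only the index of the desired message must stay private. We determine the optimal expected download cost for all such $N$, $K$ and $M$. When the desired message lies outside the cache, this is the multi-server problem of private information retrieval (PIR) with side information, posed by Kadhe et al.\ in 2017. For long messages, its optimal cost per desired bit is
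\[
\frac{N-1/\Lambda}{N-1},\qquad \Lambda=\sum_{i=0}^{\lceil\kappa\rceil-1}\binom{\kappa-1}{i}(N-1)^i,\qquad \kappa=\frac{K}{M+1}.
\]
When the cache is filled independently of the request, the cost is $1-M/K$ times this value. The achievability is due to Wang, Heidarzadeh, Sprintson and Tian, and our contribution is the converse. It holds for nonlinear codes, for any number of rounds, and for queries that depend on the cached contents. It is tight for every error probability. The proof assigns to each database a forest of virtual sums and shows that sums at one database force longer sums at the others. As a consequence, with many messages and a small caching ratio $r$, hiding a cache of whole messages saves a fraction of only about $N^{-1/r}$ of the download. Hiding a fraction of every message, as in the scheme of Wei, Banawan and Ulukus, saves a fraction of at least $r$.
\end{abstract}

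\section{Introduction}

Private information retrieval (PIR) \cite{Chor} lets a user obtain one of $K$ messages from $N$ databases while no single database learns which one. For long messages the main cost is the download. Sun and Jafar \cite{SJ} proved that with replicated, non-colluding databases, the least download per desired bit is $1+\frac1N+\dots+\frac1{N^{K-1}}$. They also showed that interaction does not lower it \cite{SJmulti}.

A user with a cache can do better, by an amount that depends on what the databases know. Tandon \cite{Tandon} showed that a publicly known cache holding a fraction $r$ of the library reduces the cost by the factor $1-r$ and no more. Wei, Banawan and Ulukus \cite{WBU} found a further gain when the cache is unknown to the databases. Their user holds a random fraction of every message. Cached bits cancel the interference in a first group of downloaded sums, and the undesired sums of each group then cancel the interference in a group of longer sums. They asked how large this unawareness gain can be, and gave bounds that meet for small and for large caches. Partially known caches are treated in \cite{WBUpartial}.

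We study the same question for a cache that holds $M$ whole messages. Kadhe et al.\ \cite{Kadhe} introduced this model under the name of PIR with side information, at the same time as \cite{WBU}. If the identities of the cached messages must also be kept private, the capacity is known \cite{Kadhe,CWJ}. If only the request is private, as in \cite{WBU}, the optimal cost with one database is $g=\lceil K/(M+1)\rceil$ \cite{Kadhe}. For several databases, \cite{Kadhe} groups the messages into blocks of size $M+1$ and runs the scheme of \cite{SJ} on the block sums. When $M+1$ divides $K$, this costs
\begin{align}\label{eq:partition}
1+\frac1N+\dots+\frac1{N^{g-1}}.
\end{align}
Li and Gastpar \cite{LG} stated \eqref{eq:partition} as a lower bound for all parameters. Wang, Heidarzadeh, Sprintson and Tian \cite{WHST} then gave a randomized scheme, in the style of \cite{TSC}, whose expected download is smaller than \eqref{eq:partition} when $M+1$ does not divide $K$. Schemes of this kind have also been studied under relaxed privacy \cite{HB}. To our knowledge, no converse matching the rate of \cite{WHST} has been published.

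The obstacle is specific to unknown caches. The usual induction conditions on a decoded message and then uses privacy to change the request. Here decoding also requires conditioning on the cache. The identity of the cache may be strongly correlated with the queries, and privacy says nothing about that correlation. The converse of \cite{WBU} avoids the difficulty by subtracting the entropy of the cache at each step. For a cache of whole messages, this loses too much.

In this paper we prove that the rate of \cite{WHST} is the capacity for all $N\geq2$, $K$ and $M$. The converse allows arbitrary answer functions, any number of rounds, queries that depend on the cached contents, and any error probability. It also allows any distribution of the cached set with at most $M$ elements.

The idea is to read the cascade of longer and longer sums in \cite{SJ,WBU} as a constraint on every scheme. We bound the information in each database's answers from below by a weighted collection of virtual sums. Decodability turns the sums at one database into longer sums at the others, and privacy determines their total weight. Since answer lengths vary, some weights are negative. We therefore arrange the sums in a forest, and prove a bound that holds for every pruning of the forest. This lets us enlarge all supports to prescribed sizes, after which the correlation between the cache and the queries no longer enters the calculation. Two standard tools are used along the way: the random ordering from the Caro--Wei proof of Tur\'an's theorem \cite{AS}, and likelihood-ratio estimates of the information-spectrum type \cite{Han}.

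Our results concern the expected download from non-colluding databases. We do not treat the worst-case download. We also do not determine the optimal tradeoff in the model of \cite{WBU}, where the cache touches all $K$ messages. Section~\ref{sec:gap} compares the two kinds of prefetching.

\section{System Model}\label{sec:model}

Fix $N\geq2$, $K\geq 2$ and $0\leq M\leq K-1$, and write $[K]=\{1,\dots,K\}$. The messages $W_1,\dots,W_K$ are independent and uniform on $\{0,1\}^L$, and every database stores all of them. We write $W_B=(W_j)_{j\in B}$ and $W=W_{[K]}$, and we abbreviate $B\cup\{k\}$ to $B+k$. Logarithms are in base $2$, and all random variables take finitely many values.

The user has private randomness $F$ and a cache $Z=W_{\HH}$, where $\HH\subseteq[K]$ is a random set with $|\HH|\leq M$. Let $P_k$ and $\E_k$ denote probability and expectation when the request is $\theta=k$. Under each $P_k$, the pair $(\HH,F)$ is independent of $W$. Two distributions of $\HH$ are of main interest.
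\begin{itemize}
\item \emph{Side information} \cite{Kadhe}: under $P_k$, the set $\HH$ is a uniform $M$-subset of $[K]\setminus\{k\}$.
\item \emph{Prefetching}: the set $\HH$ is a uniform $M$-subset of $[K]$, whatever the request. As in \cite{WBU}, the cache is filled before the request is known. The caching ratio is $r=M/K$.
\end{itemize}

Retrieval takes a finite number of steps, which may grow with $L$. Each step $\tau$ addresses one database, according to a fixed schedule. The user sends a query $Q(\tau)$, which is a function of $\theta$, $\HH$, $Z$, $F$ and all earlier answers. Let $G(\tau)$ consist of $Q(\tau)$ and everything exchanged earlier with the same database. That database returns a binary string $A(\tau)$, which is a function of $G(\tau)$ and $W$. Given $G(\tau)$, the possible answers form a prefix-free set, which may consist of the empty string alone. We call a scheme \emph{one-round} if each database is queried once and the queries depend only on $\theta$, $\HH$ and $F$.

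Let $Y_n$ be the whole exchange with database $n$. The privacy constraint is that, for each $n\in[N]$,
\begin{align}\label{eq:privacy}
(Y_n,W)\ \text{has the same distribution under } P_1,\dots,P_K.
\end{align}
The databases are not told $\HH$, but the queries may reveal information about it. At the end, the user forms an estimate $\hat W$ from $\theta$, $\HH$, $Z$, $F$ and the answers. The scheme has error at most $\varepsilon$ if $P_k(\hat W\neq W_k)\leq\varepsilon$ for all $k$.

The download cost $D$ is the expected total length of the answers. By \eqref{eq:privacy} it does not depend on the request, and by the prefix condition,
\begin{align}\label{eq:download}
D\geq\sum_\tau H\big(A(\tau)\,|\,G(\tau)\big).
\end{align}
We define the optimal normalized download cost as
\begin{align}
D^*(\varepsilon)=\liminf_{L\to\infty}\ \inf\left\{\frac DL:\ \text{the scheme is private and has error at most }\varepsilon\right\},
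\end{align}
and denote it by $D^*_{\rm SI}(\varepsilon)$ and $D^*_{\rm P}(\varepsilon)$ in the two settings above.

\section{Main Results and Discussions}

Put $\kappa=\frac K{M+1}$ and $g=\lceil\kappa\rceil$, and define the support sizes
\begin{align}\label{eq:t}
t_i=\min\{i(M+1),K\},\qquad 0\leq i\leq g.
\end{align}
Thus $t_i=i(M+1)<K$ for $i<g$, and $t_g=K$. Let
\begin{align}\label{eq:c}
c_0=1,\qquad c_i=(N-1)\,\frac{K-t_i}{t_i}\,c_{i-1}=\binom{\kappa-1}{i}(N-1)^i,\quad 1\leq i\leq g-1,
\end{align}
where $\binom xi=x(x-1)\cdots(x-i+1)/i!$ for real $x$. Finally, let
\begin{align}\label{eq:psi}
\Lambda=\sum_{i=0}^{g-1}c_i,\qquad \Psi=\frac{N-1/\Lambda}{N-1}.
\end{align}

We first state the known achievability result.

\begin{theorem}[Outer bound \cite{WHST}]\label{thm:outer}
In the side information setting, if $N-1$ divides $L$, there is a private one-round linear scheme with zero error and $D=\Psi L$.
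\end{theorem}

Section~\ref{sec:ach} gives a short proof for completeness. The main result of this paper is the matching converse, proved in Section~\ref{sec:conv}.

\begin{theorem}[Inner bound]\label{thm:inner}
Let $N\geq2$, and let $\HH$ have any distribution under each $P_k$, subject to $|\HH|\leq M$. Every private scheme in the model of Section~\ref{sec:model} satisfies
\begin{align}\label{eq:inner}
D\geq p\,\Psi L-N2^K(K^2+8),\qquad\text{where}\quad p=\frac1K\sum_{k=1}^K P_k\big(\hat W=W_k,\ k\notin\HH\big).
\end{align}
\end{theorem}

The additive term depends neither on $L$ nor on the number of rounds. The two theorems therefore determine the optimal cost.

\begin{corollary}[Optimal download cost]\label{cor:cap}
For all $N\geq2$, $K\geq2$ and $0\leq M\leq K-1$, with $r=M/K$,
\begin{align}
D^*_{\rm SI}(\varepsilon)&=(1-\varepsilon)\,\Psi, && 0\leq\varepsilon\leq1,\\
D^*_{\rm P}(\varepsilon)&=(1-r-\varepsilon)\,\Psi, && 0\leq\varepsilon\leq1-r.
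\end{align}
In particular, the capacity of PIR with side information, with zero or vanishing error and with one or many rounds, is $1/\Psi$.
\end{corollary}

\begin{Proof}
We have $p\geq1-\varepsilon$ with side information and $p\geq1-r-\varepsilon$ with prefetching, so Theorem~\ref{thm:inner} gives the lower bounds.

For the upper bounds, the user either runs the scheme of Theorem~\ref{thm:outer} or requests nothing from any database. With side information, the user runs it with probability $1-\varepsilon$. With prefetching, the user runs it only if $\theta\notin\HH$, and then with probability $(1-r-\varepsilon)/(1-r)$. Given that the scheme is run, $\HH$ is a uniform $M$-subset of $[K]\setminus\{\theta\}$. The probability of running it does not depend on $\theta$, so privacy is preserved. The error probability is at most $\varepsilon$, and the costs are as claimed.
\end{Proof}

If $M+1$ divides $K$, then $\Lambda=N^{g-1}$ and $\Psi$ equals \eqref{eq:partition}, so the scheme of \cite{Kadhe} is optimal. The case $M=0$ recovers \cite{SJ,SJmulti}. Otherwise $\Lambda<N^{g-1}$, and $\Psi$ is strictly smaller than \eqref{eq:partition}.

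Since Theorem~\ref{thm:inner} allows any distribution of $\HH$, it also settles how such a cache should be filled.

\begin{corollary}[Uniform uncoded prefetching is optimal]\label{cor:placement}
Let $\HH$ have any distribution that does not depend on the request, with $|\HH|\leq M$, and let the cache be any function of $(\HH,W_\HH,F)$. Then the optimal normalized download cost with error at most $\varepsilon\leq1-r$ is at least $D^*_{\rm P}(\varepsilon)$.
\end{corollary}

\begin{Proof}
A user who holds $W_\HH$ can compute this cache, so Theorem~\ref{thm:inner} applies. Moreover, $\frac1K\sum_kP_k(k\in\HH)=\E|\HH|/K\leq r$, which gives $p\geq1-r-\varepsilon$.
\end{Proof}

\section{Achievability Proof}\label{sec:ach}

The scheme in this section is a version of the one in \cite{WHST}. Each database returns at most one sum. One database supplies an undesired sum. Each of the others adds to that sum some cached packets and one desired packet.

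\subsection{Motivating Example: $K=5$ Messages, $M=1$, $N=2$ Databases}\label{sec:ex}

Here $(t_1,t_2,t_3)=(2,4,5)$, $(c_0,c_1,c_2)=(1,\frac32,\frac38)$ and $\Lambda=\frac{23}8$. Call the desired message $a$ and the cached message $b$, and let $c,d,e$ be the other messages in a random order. The user picks a row of Table~\ref{tab:ex} and assigns its two queries to the two databases at random.

\begin{table}[h]
\centering
\caption{Query table for $K=5$, $M=1$, $N=2$}\label{tab:ex}
\medskip
\begin{tabular}{|c|c|c|}
\hline
Probability & One database & The other database\\ \hline
$8/23$ & nothing & $a+b$\\ \hline
$12/23$ & $c+d$ & $a+b+c+d$\\ \hline
$3/23$ & $b+c+d+e$ & $a+b+c+d+e$\\ \hline
\end{tabular}
\end{table}

Every row yields $a$. A database is asked for any given pair with probability $\frac1{23}$, and for any given four messages with probability $\frac3{46}$, whether or not they include the desired message. The normalized download cost is $2-\frac8{23}=\frac{38}{23}$.

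\subsection{Achievable Scheme for Arbitrary $K$, $M$, $N$}

Split each message $W_j$ into $N-1$ equal packets $W_j(1),\dots,W_j(N-1)$. Sums are bitwise modulo $2$. Let $\theta=k$.
\begin{enumerate}
\item \emph{Level:} Draw $i\in\{0,\dots,g-1\}$ with probability $c_i/\Lambda$.
\item \emph{Supports:} Draw a uniform subset $S\subseteq\HH$ of size $t_{i+1}-t_i-1$, which is at most $M$. Then draw a uniform subset $T\subseteq[K]\setminus(S+k)$ of size $t_i$.
\item \emph{Packets and roles:} Draw independent uniform indices $x_j\in[N-1]$ for $j\in S\cup T$, and a uniform bijection $\sigma:[N]\to\{0,\dots,N-1\}$.
\item \emph{Queries:} Ask database $n$ for
\begin{align}
\sum_{j\in T}W_j(x_j)\quad\text{if }\sigma(n)=0,\qquad
W_k(\sigma(n))+\sum_{j\in S\cup T}W_j(x_j)\quad\text{otherwise}.
\end{align}
A query lists the packets in increasing order of message index. An empty sum is answered by the empty string.
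\end{enumerate}

\subsubsection{Decodability, Privacy, and the Download Cost}

\paragraph{Decodability:} The user subtracts the undesired sum and the cached packets from the other $N-1$ answers. This leaves all packets of $W_k$.

\paragraph{Privacy:} The queries are independent of $W$. Given the set $U$ of messages in the query to a database, the packet indices are independent and uniform. It remains to show that the distribution of $U$ does not depend on $k$. Since $\HH$ is uniform, $T$ is uniform among the $t_i$-sets that avoid $k$, and $(S\cup T)+k$ is uniform among the $t_{i+1}$-sets that contain $k$. For $1\leq i\leq g-1$, a given set $U$ of size $t_i$ therefore has probability
\begin{align}
\frac{c_i}{N\Lambda\binom{K-1}{t_i}}\quad\text{if }k\notin U,\qquad
\frac{(N-1)c_{i-1}}{N\Lambda\binom{K-1}{t_i-1}}\quad\text{if }k\in U.
\end{align}
These agree by \eqref{eq:c}. The only other possible sets are $\emptyset$ and $[K]$, whose probabilities are $\frac1{N\Lambda}$ and $\frac{(N-1)c_{g-1}}{N\Lambda}$ for every $k$.

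\paragraph{Download Cost:} The user downloads $N-1$ packets if $i=0$, and $N$ packets otherwise. Hence $D=(N-1/\Lambda)\frac L{N-1}=\Psi L$, which proves Theorem~\ref{thm:outer}.

\section{Converse Proof}\label{sec:conv}

We first reduce a scheme to a family of random set functions. The rest of the proof is combinatorial and uses only the following properties of that family.

\begin{definition}\label{def:system}
A \emph{profile} is a real function $f$ on the subsets of $[K]$ that is non-increasing under inclusion and has $f([K])=0$. A \emph{profile system} gives, for each $k\in[K]$, a finitely supported distribution $P_k$ of tuples
\[
e=(S,\ell,f_1,\dots,f_N),
\]
where $S\subseteq[K]\setminus\{k\}$, $|S|=M$, $\ell$ is real, and $f_1,\dots,f_N$ are profiles. Two conditions are required.
\begin{itemize}
\item[{\rm(P)}] For each $n$, the profile $f_n$ has the same distribution under $P_1,\dots,P_K$.
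\item[{\rm(D)}] For each $k$, each $e$ in the support of $P_k$, each $n$, and each $B$ with $S\subseteq B\subseteq[K]\setminus\{k\}$,
\begin{align}\label{eq:D}
\ell+f_n(B+k)\leq\sum_{m=1}^Nf_m(B).
\end{align}
\end{itemize}
The \emph{cost} of the system is $d=\sum_n\E f_n(\emptyset)$, and its \emph{yield} is $\bar\ell=\frac1K\sum_k\E_k\ell$.
\end{definition}

The model case is a one-round zero-error scheme with side information. If the realized queries are $q_1,\dots,q_N$, take $S=\HH$, $\ell=L$, and let $f_n(B)$ be the entropy of the answer to $q_n$ given $W_B$. Given $W_B$, the answers together determine $W_k$. They must carry its $L$ bits and also the interference $f_n(B+k)$ seen at any one database, which is \eqref{eq:D}. This system has cost at most $D$ and yield $L$.

The next lemma extends the reduction to all schemes. It replaces entropies by code lengths evaluated at the realized messages.

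\begin{lemma}[Interference lower bound]\label{lem:reduce}
Every private scheme gives a profile system with
\begin{align}
d\leq D+NK^22^K,\qquad \bar\ell\geq pL-4N2^K,
\end{align}
where $p$ is defined in \eqref{eq:inner}.
\end{lemma}

\begin{Proof}
We write $P(X|X')$ for a conditional probability mass function under $P_k$, evaluated at the realized values. Since $x^+\leq2^x$, for any event $\mathcal E$ and real random variable $X$,
\begin{align}\label{eq:exp}
\E_k\big[1_{\mathcal E}\,2^X\big]\leq1\quad\Longrightarrow\quad\E_k\big[1_{\mathcal E}\,X^+\big]\leq1.
\end{align}

\emph{The profiles.} Let $\mathcal J_n$ be the set of steps that address database $n$, and put
\begin{align}
h_n(B)=-\sum_{\tau\in\mathcal J_n}\log P\big(A(\tau)\,|\,G(\tau),W_B\big).
\end{align}
By \eqref{eq:privacy}, the set function $h_n$ is the same function of $(Y_n,W)$ for every $k$, and its distribution does not depend on $k$. We have $h_n([K])=0$, and $\sum_n\E h_n(\emptyset)\leq D$ by \eqref{eq:download}. For $j\notin B$,
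\begin{align}
2^{h_n(B+j)-h_n(B)}=\prod_{\tau\in\mathcal J_n}\frac{P(A(\tau)\,|\,G(\tau),W_B)}{P(A(\tau)\,|\,G(\tau),W_{B+j})}.
\end{align}
Given $(G(\tau),W_{B+j})$, the factors before step $\tau$ are fixed, and the factor of step $\tau$ has mean at most $1$. Removing the factors from last to first shows that the product has mean at most $1$. By \eqref{eq:exp}, the variable
\[
\xi_n=\max_{B,\ j\notin B}\big(h_n(B+j)-h_n(B)\big)^+
\]
satisfies $\E\xi_n\leq K2^K$. Define
\begin{align}\label{eq:fdef}
f_n(B)=h_n(B)+(K-|B|)\,\xi_n.
\end{align}
Then each $f_n$ is a profile, (P) holds, and $d\leq D+NK^22^K$.

\emph{The decoding inequality.} Fix $k$, $n$ and $B\subseteq[K]\setminus\{k\}$, and write $B'=B+k$. Let $V=(\HH,F)$, and let $\mathbf A$ be the sequence of all answers. Put
\begin{align}
u(C)=-\log P(\mathbf A\,|\,V,W_C)\quad\text{for }C\subseteq[K],\qquad
\jmath=\log\frac{P(Y_n\,|\,W)}{P(Y_n\,|\,W_{B'})}.
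\end{align}
We decompose
\begin{align}\label{eq:four}
L+h_n(B')-\sum_mh_m(B)=X_1+X_2+X_3+X_4,
\end{align}
where
\begin{align*}
X_1&=h_n(B')-\jmath, & X_2&=\jmath-u(B'),\\
X_3&=L+u(B')-u(B), & X_4&=u(B)-\sum_mh_m(B).
\end{align*}
Let $\mathcal E_B=\{\HH\subseteq B,\ \hat W=W_k\}$. We claim that $\E_k[1_{\mathcal E_B}2^{X_i}]\leq1$ for $i=1,\dots,4$. Note that when $\HH\subseteq B$, the triple $(\mathbf A,V,W_B)$ determines all queries and the estimate $\hat W$.

For $X_1$, expand both probabilities in $\jmath$ by the chain rule. Given $W$, the factors for the answers equal $1$. Given $W_{B'}$, their product is $2^{-h_n(B')}$. Writing $Y_n^{<\tau}$ for the exchange with database $n$ before step $\tau$, we obtain
\begin{align}
2^{X_1}=\prod_{\tau\in\mathcal J_n}\frac{P(Q(\tau)\,|\,Y_n^{<\tau},W_{B'})}{P(Q(\tau)\,|\,Y_n^{<\tau},W)}.
\end{align}
This has mean at most $1$, again by removing the factors from last to first.

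For $X_2$, recall that $V$ is independent of $W$ and that $(V,W)$ determines $\mathbf A$. Bayes' rule gives
\begin{align}
2^{X_2}=\frac{P(W\,|\,Y_n,W_{B'})}{P(W\,|\,\mathbf A,V,W_{B'})}.
\end{align}
Condition on a value of $(\mathbf A,V,W_{B'})$ with $\HH\subseteq B$. This fixes $Y_n$, so the numerator is a fixed probability distribution evaluated at $W$. The conditional mean is therefore at most $1$.

For $X_3$, the message $W_k$ is uniform given $(V,W_B)$, so Bayes' rule gives
\begin{align}
2^{X_3}=\frac1{P(W_k\,|\,\mathbf A,V,W_B)}.
\end{align}
Condition on a value of $(\mathbf A,V,W_B)$ with $\HH\subseteq B$. This fixes $\hat W$, so only one value of $W_k$ contributes to the conditional mean of $1_{\mathcal E_B}2^{X_3}$. Its contribution is at most $1$.

For $X_4$, we have
\begin{align}
2^{X_4}=\frac{\prod_\tau P(A(\tau)\,|\,G(\tau),W_B)}{P(\mathbf A\,|\,V,W_B)}.
\end{align}
Condition on a value of $(V,W_B)$ with $\HH\subseteq B$. Then each $G(\tau)$ is a function of the earlier answers, so the numerator sums to at most $1$ over the possible values of $\mathbf A$. The conditional mean is again at most $1$. This proves the claim.

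By \eqref{eq:exp} and \eqref{eq:four}, the variable
\begin{align}
\eta=\max_{n,\ B\subseteq[K]\setminus\{k\}}\ 1_{\mathcal E_B}\Big(L+h_n(B+k)-\sum_mh_m(B)\Big)^+
\end{align}
satisfies $\E_k\eta\leq4N2^K$.

\emph{The choice of $S$ and $\ell$.} If $\hat W=W_k$ and $k\notin\HH$, let $S$ be an $M$-subset of $[K]\setminus\{k\}$ containing $\HH$, and let $\ell=L-\eta$. Then \eqref{eq:D} holds with $h$ in place of $f$. It remains true for $f$, because \eqref{eq:fdef} adds at least as much to the right side as to the left. In all other cases, let $S$ be any $M$-subset of $[K]\setminus\{k\}$ and let $\ell=0$. Then \eqref{eq:D} holds because profiles are non-negative and non-increasing. Finally, $\bar\ell\geq pL-4N2^K$.
\end{Proof}

We now fix a profile system and bound its cost in terms of its yield. To motivate the next definition, suppose that an answer consists of sums of fresh packets, where sum $x$ has $a_x$ bits and involves the messages in $T_x$. Knowing $W_B$ then reveals
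\[
f(\emptyset)-f(B)=\sum_{x:\,T_x\subseteq B}a_x
\]
bits of the answer. A general profile need not have such a representation with non-negative weights. We bound it from below by sums of this kind, with weights of either sign.

\begin{definition}\label{def:forest}
A \emph{forest} is a finite rooted forest whose nodes have depth between $1$ and $g$, the roots having depth $1$. Each node $x$ has a real weight $a_x$ and a support $T_x\subseteq[K]$. A node of depth $i$ has $|T_x|=t_i$, and the support of a node contains that of its parent. We write $\mu_i(\cF)$ for the total weight of the nodes of depth $i$ in a forest $\cF$.

A set of nodes is \emph{closed} if it contains the parent of each of its non-root members. A forest \emph{lies under} a profile $f$ if
\begin{align}\label{eq:under}
\sum_{x\in\cC}a_x\leq f(\emptyset)-f(B)
\end{align}
for every $B\subseteq[K]$ and every closed set $\cC$ whose supports are all contained in $B$.

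An \emph{assignment} chooses, for each $n$ and each possible value $f$ of $f_n$, a forest $\cF_n(f)$ that lies under $f$. Its \emph{mass} at depth $i$ is $m_i=\sum_n\E\,\mu_i(\cF_n(f_n))$.
\end{definition}

By (P), the masses do not depend on which $P_k$ is used to compute them. It is essential that \eqref{eq:under} is required for all closed sets. This is what permits us to delete subtrees and enlarge supports without knowing the signs of the weights.

\begin{lemma}[Induction lemma]\label{lem:induct}
Let $\Delta=N\bar\ell-(N-1)d$. Given an assignment with masses $m_1,\dots,m_g$, there is an assignment with masses
\begin{align}\label{eq:rec}
m'_1=\frac K{t_1}\,\Delta,\qquad m'_{i+1}=(N-1)\,\frac{K-t_i}{t_{i+1}}\,m_i,\quad1\leq i\leq g-1.
\end{align}
\end{lemma}

\begin{Proof}
Fix $n$ and a possible value $f$ of $f_n$. By (P), the event $\{f_n=f\}$ has the same positive probability under every $P_k$. We construct a new forest $\cF'_n(f)$.

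\emph{Step 1: one tree for each request and tuple.} Let $k\in[K]$, and let $e=(S,\ell,f_1,\dots,f_N)$ be a tuple in the support of $P_k$ with $f_n=f$. Create a root $o$ with
\begin{align}\label{eq:root}
a_o=\ell-\sum_{m\neq n}f_m(\emptyset),\qquad T'_o=S+k.
\end{align}
Its support has size $M+1=t_1$. For each $m\neq n$, copy the nodes $x$ of $\cF_m(f_m)$ for which $k\notin T_x$. These nodes form a closed set, and none of them has depth $g$, since $t_g=K$. Keep their weights and edges, and make the copied roots children of $o$. A copied node of old depth $i$ now has depth $i+1\leq g$.

Working downwards from $o$, give each copied node $x$, of old depth $i$ and with new parent $y$, a new support $T'_x$ such that
\begin{align}\label{eq:pad}
T'_y\cup T_x\subseteq T'_x\subseteq[K],\qquad|T'_x|=t_{i+1}.
\end{align}
To see that this is possible, put $T_o=\emptyset$. The sets $T'_y$ and $T_x$ both have size $t_i$, and both contain the old support $T_y$, which has size $t_{i-1}$. Their union therefore has size at most $2t_i-t_{i-1}=(i+1)(M+1)$. It also has size at most $K$, hence at most $t_{i+1}$. Call the resulting tree $\cT(k,e)$. Every new support in it contains $k$.

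\emph{Step 2: pruning by an ordering.} For each ordering $\pi$ of $[K]$, let $\cT(k,e,\pi)$ consist of the nodes $x$ of $\cT(k,e)$ for which $k$ is the last element of $T'_x$ under $\pi$. The new supports are nested and contain $k$, so this is a closed set, possibly empty. Let $\cF'_n(f)$ be the disjoint union of the trees $\cT(k,e,\pi)$ over all $k$, $e$ and $\pi$, with supports $T'_x$, and with the weights in $\cT(k,e,\pi)$ multiplied by
\begin{align}\label{eq:scale}
\frac{P_k(e\,|\,f_n=f)}{K!}.
\end{align}

\emph{Step 3: the new forest lies under $f$.} Fix $B$ and a closed set $\cC$ of nodes of $\cF'_n(f)$ whose supports are contained in $B$. Trees with $k\notin B$ do not meet $\cC$. For $k\in B$, let $B^\pi_k$ be the set of elements of $B$ that precede $k$ under $\pi$. Let $s(k,e,\pi)$ be the total weight of the nodes of $\cC$ in $\cT(k,e,\pi)$, before the scaling \eqref{eq:scale}. We claim that
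\begin{align}\label{eq:claim}
s(k,e,\pi)\leq f(B^\pi_k)-f(B^\pi_k+k).
\end{align}
If $\cC$ does not meet this tree, the left side is zero and the right side is non-negative.

Otherwise $\cC$ contains the root. Every node $x$ of $\cC$ in the tree has $T'_x\setminus\{k\}\subseteq B^\pi_k$. For the root, this says that $S\subseteq B^\pi_k$. For a copied node, it gives $T_x\subseteq B^\pi_k$, because $k\notin T_x$. For each $m\neq n$, the nodes of $\cC$ in this tree that were copied from $\cF_m(f_m)$ form a closed set of that forest. Applying \eqref{eq:under} to these sets, and then \eqref{eq:D}, we obtain
\begin{align}
s(k,e,\pi)&\leq\ell-\sum_{m\neq n}f_m(\emptyset)+\sum_{m\neq n}\big(f_m(\emptyset)-f_m(B^\pi_k)\big)\\
&=\ell-\sum_{m\neq n}f_m(B^\pi_k)\\
&\leq f(B^\pi_k)-f(B^\pi_k+k).
\end{align}
This proves \eqref{eq:claim}. Its right side does not depend on $e$, so the total weight of $\cC$ is at most
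\begin{align}
\frac1{K!}\sum_\pi\sum_{k\in B}\big(f(B^\pi_k)-f(B^\pi_k+k)\big)=f(\emptyset)-f(B),
\end{align}
where the inner sum telescopes for each $\pi$. Thus $\cF'_n(f)$ lies under $f$.

\emph{Step 4: the masses.} A node of new depth $i$ survives Step 2 for exactly a fraction $1/t_i$ of the orderings. By (P) for database $n$, averaging $P_k(e\,|\,f_n=f)$ over $f$ gives $P_k(e)$ for every $k$. For the roots, \eqref{eq:root} then gives
\begin{align}
\E\,\mu_1(\cF'_n(f_n))=\frac1{t_1}\sum_{k=1}^K\E_k\Big[\ell-\sum_{m\neq n}f_m(\emptyset)\Big]
=\frac K{t_1}\Big(\bar\ell-\sum_{m\neq n}\E f_m(\emptyset)\Big).
\end{align}
Summing over $n$ yields $m'_1=K\Delta/t_1$.

For $1\leq i\leq g-1$, let $\cF_{m,i}(f_m)$ be the set of nodes of depth $i$ in $\cF_m(f_m)$. Then
\begin{align}
\E\,\mu_{i+1}(\cF'_n(f_n))
&=\frac1{t_{i+1}}\sum_{m\neq n}\sum_{k=1}^K\E_k\sum_{x\in\cF_{m,i}(f_m)}a_x\,1\{k\notin T_x\}\\
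&=\frac1{t_{i+1}}\sum_{m\neq n}\E\sum_{x\in\cF_{m,i}(f_m)}a_x\sum_{k=1}^K1\{k\notin T_x\}\label{eq:useP}\\
&=\frac{K-t_i}{t_{i+1}}\sum_{m\neq n}\E\,\mu_i(\cF_m(f_m)).\label{eq:usesize}
\end{align}
Here \eqref{eq:useP} uses (P) for database $m$, together with the fact that $\cF_m(f_m)$ depends only on $f_m$. Step \eqref{eq:usesize} uses $|T_x|=t_i$. These are equalities, so the signs of the weights play no role. Summing over $n$ completes the proof of \eqref{eq:rec}.
\end{Proof}

Iterating Lemma~\ref{lem:induct} gives the desired bound.

\begin{lemma}\label{lem:final}
Every profile system satisfies $d\geq\Psi\bar\ell$.
\end{lemma}

\begin{Proof}
The empty forest lies under every profile. Start from the assignment of empty forests and apply Lemma~\ref{lem:induct} repeatedly. By \eqref{eq:c} and \eqref{eq:rec}, after $j\leq g$ applications the masses satisfy
\begin{align}
m_i=\frac K{t_i}\,c_{i-1}\Delta,\qquad1\leq i\leq j.
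\end{align}
After $g$ applications, use \eqref{eq:under} with $B=[K]$ and with $\cC$ equal to the whole forest. Taking expectations and summing over $n$ gives
\begin{align}
d\geq\sum_{i=1}^gm_i=\Delta\sum_{i=1}^g\frac K{t_i}\,c_{i-1}.
\end{align}
For $i<g$, \eqref{eq:c} gives $\frac K{t_i}c_{i-1}=c_{i-1}+\frac{c_i}{N-1}$. The term with $i=g$ equals $c_{g-1}$. Therefore
\begin{align}
d\geq\Big(\Lambda+\frac{\Lambda-1}{N-1}\Big)\Delta=\frac{N\Lambda-1}{N-1}\,\big(N\bar\ell-(N-1)d\big).
\end{align}
Rearranging gives $\Lambda d\geq\frac{N\Lambda-1}{N-1}\bar\ell$, which is the claim.
\end{Proof}

Lemmas~\ref{lem:reduce} and \ref{lem:final} together give
\begin{align}
D+NK^22^K\geq\Psi\,(pL-4N2^K).
\end{align}
Since $\Psi\leq2$, this proves Theorem~\ref{thm:inner}. For one-round zero-error schemes with side information, the system described after Definition~\ref{def:system} gives $D\geq\Psi L$ for every $L$, with no additive term.

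\section{Further Examples}

\subsection{The Converse for $K=5$ Messages, $M=1$, $N=2$ Databases}

Consider any one-round zero-error scheme for the example of Section~\ref{sec:ex}, so that $\Delta=2L-d$. The first application of Lemma~\ref{lem:induct} produces sums of two messages, with mass $\frac52\Delta$. Each of them avoids three of the five requests, and so they force sums of four messages, with mass $\frac34\cdot\frac52\Delta=\frac{15}8\Delta$. Each of those avoids one request, and they force sums of all five messages, with mass $\frac15\cdot\frac{15}8\Delta=\frac38\Delta$. Hence
\begin{align}
d\geq\Big(\frac52+\frac{15}8+\frac38\Big)(2L-d),\qquad\text{that is,}\qquad d\geq\frac{38}{23}L.
\end{align}
At equality the three masses are $\frac{20}{23}L$, $\frac{15}{23}L$ and $\frac3{23}L$. These are exactly the expected amounts downloaded in Table~\ref{tab:ex} as sums of two, four and five messages.

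\subsection{$N=2$ and $N=3$ Databases}

Table~\ref{tab:values} lists the optimal cost in several cases where $M+1$ does not divide $K$. It also lists the value of \eqref{eq:partition} for comparison.

\begin{table}[h]
\centering
\caption{Optimal normalized download cost with side information}\label{tab:values}
\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{$N=2$} & \multicolumn{2}{c|}{$N=3$}\\ \hline
$(K,M)$ & $\Psi$ & \eqref{eq:partition} & $\Psi$ & \eqref{eq:partition}\\ \hline
$(3,1)$ & $4/3$ & $3/2$ & $5/4$ & $4/3$\\ \hline
$(5,1)$ & $38/23$ & $7/4$ & $31/22$ & $13/9$\\ \hline
$(7,1)$ & $166/91$ & $15/8$ & $47/32$ & $40/27$\\ \hline
$(7,2)$ & $37/23$ & $7/4$ & $57/41$ & $13/9$\\ \hline
\end{tabular}
\end{table}

\section{Gap Analysis}\label{sec:gap}

Our inner and outer bounds coincide. The gap of interest is the one between caching whole messages and caching a fraction of each message, with the same memory. As $K\to\infty$, the optimal cost with a known cache tends to $(1-r)\frac N{N-1}$ \cite{Tandon}. We measure the unawareness gain as the fraction of this cost that is saved.

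\begin{lemma}[Asymptotic unawareness gain]\label{lem:gap}
Fix $N\geq2$ and $0<r<1$, and let $M=\lfloor rK\rfloor$. As $K\to\infty$,
\begin{align}
D^*_{\rm P}(0)\to(1-r)\,\frac N{N-1}\,\big(1-\gamma(r)\big),
\end{align}
where $\gamma(r)=\frac1{N\Lambda}$ with $\Lambda$ evaluated at $\kappa=1/r$. Moreover,
\begin{align}\label{eq:gamma}
N^{-\lceil1/r\rceil}\leq\gamma(r)\leq\min\Big\{N^{-\lfloor1/r\rfloor},\ \frac rN\Big\}.
\end{align}
\end{lemma}

\begin{Proof}
For real $\kappa\geq1$, we can write
\begin{align}
\Lambda(\kappa)=\sum_{i\geq0}(N-1)^i\prod_{j=1}^i\frac{(\kappa-j)^+}j.
\end{align}
This function is continuous and non-decreasing, and it equals $N^{\kappa-1}$ at the integers. Its first two terms show that $\Lambda(\kappa)\geq\kappa$. Since $K/(M+1)\to1/r$, the limit follows from Corollary~\ref{cor:cap}. The bounds \eqref{eq:gamma} follow from the properties just listed.
\end{Proof}

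For $r\leq\frac1{N+1}$, the scheme of \cite{WBU} has limiting cost at most $\frac{N(1-r)^2}{N-1+r}$ \cite[Section~7]{WBU}. It therefore saves a fraction of at least $\frac{Nr}{N-1+r}\geq r$. By Lemma~\ref{lem:gap} and Corollary~\ref{cor:placement}, a cache that depends on at most $rK$ messages saves a strictly smaller fraction in the limit, and this fraction is exponentially small in $1/r$. For $N=2$ and $r=\frac1{10}$, the two savings are at least $\frac2{11}$ and at most $\frac1{1024}$. Spreading the cache over many messages is thus necessary for a gain of the size found in \cite{WBU}.

\section{Conclusion}

We determined the optimal expected download cost of PIR from $N\geq2$ replicated, non-colluding databases when the user holds $M$ uniformly chosen messages unknown to the databases and only the request is private. With side information the capacity is $1/\Psi$, the rate achieved in \cite{WHST}. With prefetching, the optimal cost is $(1-M/K)\Psi$. Nonlinear codes, interaction and queries that depend on the cached contents do not improve these values. Nor does any other way of prefetching from at most $M$ messages.

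The converse shows that every scheme must pay for the cascade of sums that the known schemes download explicitly. The argument needs every support at a given depth to have the same size, and it switches the request at one database at a time. Finding the exact cost when the number of cached messages is random, or when the databases may collude, appears to need further ideas.

\end{document}
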